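# Lower bounds and optimal estimation of inhibition for non stationary spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains recorded over repeated trials are usually both dependent and non stationary. We study a rectified multivariate Hawkes process whose spontaneous rates are unknown functions of time, shared by $n\ge3$ i.i.d. trials of length $T$. The network has a fixed size, its interaction functions are bounded step functions with a subcritical positive part, and the spontaneous rates lie between two known positive constants. The aim is to estimate one interaction weight, under a condition that prevents it from silencing the neuron almost all the time. If the spontaneous rate has regularity $r\in[0,1]$ in mean square, we prove that the minimax rate is
$$(nT)^{-1/2}+(n^2T)^{-2r/(4r+1)}.$$
The second term is entirely due to rectification. If the spontaneous rate is Hölder of order $r\in(0,1]$, the exponent jumps when the number of trials is about $\log T$. The rate is $T^{-2r/(4r+1)+o(1)}$ when $n\le(\log T)^{1-\zeta}$ for some $\zeta>0$, and $(nT)^{-1/2}$ when $n\ge C\log T$. The upper bounds are attained by explicit estimates that never reconstruct the spontaneous rate.

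## 1 Introduction

When a neuron is recorded during a task, its firing rate changes for two reasons. It follows the stimulus, in the same way on every trial, and it reacts to earlier spikes, which differ between trials. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [1] give tests and adaptive estimates for each effect separately. They use inhomogeneous Poisson processes for the first one and Hawkes processes for the second one, where a positive part (rectification) allows for inhibition. Several of their recordings fit neither model. They close by noting that a model with both effects resists an assumption-free treatment, and they ask for a trade-off between what is assumed and what can be estimated.

The main goal of this article is to find this trade-off when the spontaneous rate of their Hawkes model becomes an unknown function of time. As in the estimates computed in [1], the interaction functions are piecewise constant. Two trials suffice to estimate excitation and weak inhibition at the parametric rate, with no regularity at all. Stronger inhibition cannot be estimated uniformly without regularity, whatever the number of trials. For each mean square regularity up to one, we give the exact rate in both $n$ and $T$.

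The second goal is to show that the obstacle does not come only from abrupt variations of the spontaneous rate. Even if this rate is Lipschitz, a fixed number of trials leads to $T^{-2/5+o(1)}$, whereas a number of trials of order $\log T$ restores the parametric rate.

For constant spontaneous rates, estimation has been studied with the Lasso [2], and in the presence of inhibition with Bayesian and likelihood methods [3, 4]. Time-dependent rates have been handled through a parametric form [5] or basis expansions [6]. The detection of interactions against a fluctuating background is considered in [7, 8]. To our knowledge, none of these works gives a minimax lower bound caused by the combination of rectification and non stationarity, or the optimal dependence on the number of trials.

Several ingredients are classical. Comparing trials to remove a stimulus effect is the idea of the shift predictor [9]. In survival analysis, similar comparisons remove an arbitrary baseline from multiplicative and additive intensities [10, 11], and Theorem 1(a) is a variant of this fact. For fixed $n$ we face an incidental parameter problem [12]. Honoré [13] solved its analogue for censored regression by trimming, but he observes the rectified quantity, whereas we only see the spikes it generates. The elbow at $r=1/4$ for fixed $T$ is familiar from quadratic functionals [14, 15]. Obtaining priors by duality follows [16, 17], and our data-driven rule is a one-sided form of Lepski's method [18]. The new ingredients are the use of some spikes as witnesses that rectification is inactive, the prior of Theorem 2, and the multiscale inequality (Lemma 3) behind Theorem 3.

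Section 2 presents the model and the estimates, and Section 3 the lower bounds. All proofs are in the Additional Files. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $T$ or the unknown parameters.

## 2 Non stationary Hawkes processes: the rectification bias and witness spikes as a remedy

### 2.1 The model

We observe $n$ i.i.d. trials of $M$ neurons on $[0,T]$, with no spike before time $0$. The interaction functions are constant on $K$ bins of length $\delta$, and $A=K\delta$. On trial $i$, neuron $m$ has conditional intensity
$$\lambda_i^{(m)}(t)=\Big(\nu^{(m)}(t)+\sum_{\ell=1}^M\sum_{k=1}^K\theta_{m,\ell,k}X_{i,\ell,k}(t)\Big)_+,\qquad X_{i,\ell,k}(t)=N_i^{(\ell)}\big([t-k\delta,t-(k-1)\delta)\big).\tag{1}$$
With constant $\nu^{(m)}$, this is model (17) of [1] for step interaction functions.

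We fix $M,K,\delta$ and constants $0<\nu_{\min}<\nu_{\max}\le B$, $\gamma\in[0,1)$, $L>0$ and $0<\kappa<\min(\nu_{\min},\nu_{\max}-\nu_{\min})$. We always assume that $T\ge\max(6A,3)$, that the spontaneous rates are measurable, and that for all indices
$$\nu_{\min}\le\nu^{(m)}\le\nu_{\max},\qquad|\theta_{m,\ell,k}|\le B,\qquad\delta\sum_{\ell,k}(\theta_{m,\ell,k})_+\le\gamma.\tag{2}$$

From now on $(m,\ell,k)$ is fixed, possibly with $\ell=m$. We put
$$\theta=\theta_{m,\ell,k},\qquad\nu=\nu^{(m)},\qquad g=(\nu+\theta)_+,\qquad w=(\nu+\theta)_-.$$
The size of a weight that always silences the neuron need not be identifiable. We therefore use the condition
$$\frac1{T-3A}\int_{2A}^{T-A}g(t)\,dt\ge\kappa.\tag{3}$$
For $r\in[0,1]$, let $\mathcal N_r$ be the set of parameters satisfying (2), (3) and
$$\int_0^{T-u}\big(\nu(t+u)-\nu(t)\big)^2dt\le L^2Tu^{2r}\qquad\text{for all }u\in(0,T).\tag{4}$$
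This Nikolskii condition allows jumps when $r\le1/2$. It is void when $r=0$ and $L\ge\nu_{\max}$. For $r\in(0,1]$, let $\mathcal H_r\subset\mathcal N_r$ be the subset on which $|\nu(t)-\nu(s)|\le L|t-s|^r$ for all $s,t$. No regularity is imposed on the spontaneous rates of the other neurons.

### 2.2 A small example

Suppose that $\nu$ alternates quickly between 10 Hz and 40 Hz, spending equal time at each, and that $\theta=-20$ Hz is the only non-zero weight. With zero, one, or several inhibiting spikes in the bin, the average firing rates are 25, 10 and 0 Hz. A constant spontaneous rate of 25 Hz with $\theta=-15$ Hz gives the same three values. Rectification hides part of the inhibition.

Now consider only the instants just after an inhibited trial has managed to fire. At these instants $\nu$ is almost always 40 Hz, on every trial, and the other trials display the full inhibition of 20 Hz. Our estimates are built on this remark.

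### 2.3 Weighted comparisons between trials

Trial $i$ is in *state 0* at time $t$ if it has no spike in $[t-A,t)$. It is in *state 1* if it has exactly one, and this spike is counted by $X_{i,\ell,k}(t)$. In these states, neuron $m$ has intensity $\nu(t)$ and $g(t)$ respectively.

> **Estimate 1**
>
> 1. For $x=0,1$, let $Y_x(t)$ be the number of trials in state $x$, and put $Y=\min(Y_0,Y_1)$.
> 2. Let $S_x$ be the point process that aggregates the spikes fired by neuron $m$ while its trial is in state $x$.
> 3. Choose a predictable process $W$ with values in $\{0,1\}$, and put $D=\int_0^TWY\,dt$.
> 4. With the convention $0/0=0$, return
> $$\hat\theta_W=\frac1D\int_0^TWY\Big(\frac{dS_1}{Y_1}-\frac{dS_0}{Y_0}\Big).$$

The points of $S_1$ are called *witnesses*, since they can only occur where $w=0$. Our main weight is
$$W_b(t)=\mathbf 1_{\{S_1([t-b,t))\ge1\}}.$$
Let $\bar\theta_W$ be the projection of $\hat\theta_W$ on $[-B,B]$, and set
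$$\rho_{n,T}=(nT)^{-1/2}+(n^2T)^{-2r/(4r+1)}.$$

**Theorem 1.** *Let $\alpha\in(0,1)$. There is a constant $C$ such that each of the following bounds holds with probability at least $1-\alpha$.*

*(a) Under (2) alone, if $n\ge2$ and $W=1$,*
$$\big|\max(\bar\theta_W,-\nu_{\min})-\max(\theta,-\nu_{\min})\big|\le C(nT)^{-1/2}.$$

*(b) On $\mathcal N_r$, $r\in[0,1]$, if $n\ge3$ and $b=\min\{\delta/4,\,1/n,\,(n^2T)^{-1/(4r+1)}\}$,*
$$|\bar\theta_{W_b}-\theta|\le C\rho_{n,T}.$$

*(c) On $\mathcal H_r$, $r\in(0,1]$, let $W(t)=\mathbf 1_{\{S_1([t-b,t))\ge8Lnb^{1+r}\}}$, where $b$ is a small enough constant. If $n\ge C\log T$,*
$$|\bar\theta_W-\theta|\le C(nT)^{-1/2}.$$

By (a), weights above $-\nu_{\min}$ are estimated at the parametric rate with no regularity. For large $nT$, (a) also gives the sign of any weight that is large compared with $(nT)^{-1/2}$. Regularity is needed only to measure strong inhibitions.

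### 2.4 A data-driven window

The systematic error of Estimate 1 is always nonnegative (see (5) below). The window can therefore be chosen by taking a minimum.

> **Estimate 2**
>
> 1. For $j\ge0$, put $b_j=2^{-j}\min(\delta/4,1/n)$, $e_j=n^2Tb_j$ and $x_j=\log(4(j+1)^2/\alpha)$.
> 2. Let $\hat\theta_j$ and $D_j$ be given by Estimate 1 with $W=W_{b_j}$. Keep the indices for which $x_j\le e_j$ and $D_j>0$.
> 3. Put $\mathrm{pen}_j=\sqrt{x_j/e_j}\,\big(2\nu_{\max}+B+e_j/D_j\big)$.
> 4. Return $\tilde\theta=\min\{B,\min_j(\hat\theta_j+\mathrm{pen}_j)\}$.

**Proposition 1.** *Let $n\ge3$. Under (2) alone, $\mathbb P(\theta\le\tilde\theta)\ge1-\alpha$. On $\mathcal N_r$, for any $r\in[0,1]$, with probability at least $1-2\alpha$,*
$$0\le\tilde\theta-\theta\le C(nT)^{-1/2}+C\Big(\frac{\log\log(n^2T)}{n^2T}\Big)^{2r/(4r+1)}.$$

## 3 Lower bounds

In this section, $\Theta$ is any nonempty open interval contained in $(\kappa-\nu_{\max},-\nu_{\min})$. Infima are taken over all estimates based on the $n$ trials. The bounds hold even if all the other weights are known to vanish.

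### 3.1 Can the rate be improved?

**Theorem 2.** *Let $r\in[0,1]$. There is $c>0$ such that, for all $n\ge1$ and $T\ge\max(6A,3)$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal N_r,\ \theta\in\Theta}\mathbb P\big(|\hat\theta-\theta|\ge c\rho_{n,T}\big)\ge\frac13.$$

Thus $\rho_{n,T}$ is the minimax rate on $\mathcal N_r$ for $n\ge3$. It is parametric if and only if $T=O(n^{4r-1})$, which for fixed $T$ means $r\ge1/4$. For $r=0$, no estimate is uniformly consistent. Since $\Theta$ can be arbitrarily close to $-\nu_{\min}$, the cut-off in Theorem 1(a) cannot be lowered.

A preliminary goodness-of-fit test does not remove the difficulty. When $T\ge n^{4r-1}$, the proof compares a model with a constant spontaneous rate to a mixture of non stationary ones. Their weights differ by an amount of order $\rho_{n,T}$, and the total variation distance between the laws of the data is at most $1/8$.

### 3.2 Hölder spontaneous rates and few trials

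The proof of Theorem 2 inserts rare, narrow and deep notches in the spontaneous rate. A Hölder condition forbids them, and Theorem 1(c) takes advantage of this. With fewer trials, the Hölder condition does not improve the exponent.

**Theorem 3.** *Let $r\in(0,1]$, $\zeta\in(0,1)$ and $\varepsilon>0$. If $1\le n\le(\log T)^{1-\zeta}$, then*
$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal H_r,\ \theta\in\Theta}\mathbb P\Big(|\hat\theta-\theta|\ge T^{-\frac{2r}{4r+1}-\varepsilon}\Big)\ge\frac12.$$

Since $\mathcal H_r\subset\mathcal N_r$, Theorem 1(b) shows that this exponent is sharp for $n\ge3$.

The proof reduces the problem to a Poisson model, in which the expectation of a statistic is an analytic function of $(g,w)$. On the model, $g$ and $w$ have disjoint supports. Lemma 3 shows that such an analytic function cannot be very small on all admissible pairs and still react strongly when a constant is added to $w$. Adding this constant amounts to changing $\theta$.

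## 4 Conclusion

For $n\ge3$, and under (2) and (3), the minimax rates for one weight are the following.

| Spontaneous rate | Number of trials | Minimax rate |
|---|---|---|
| No regularity | any | of order $1$ |
| Nikolskii, $0<r\le1$ | any | $(nT)^{-1/2}+(n^2T)^{-2r/(4r+1)}$ |
| Hölder, $0<r\le1$ | $n\le(\log T)^{1-\zeta}$ | $T^{-2r/(4r+1)+o(1)}$ |
| Hölder, $0<r\le1$ | $n\ge C\log T$ | $(nT)^{-1/2}$ |

This gives the trade-off asked for in [1], for step interaction functions. The lower bounds extend to any larger class of interaction functions, but our upper bounds do not. The estimates only use instants with at most one recent spike, so their constants deteriorate quickly with the size of the network. Regularities above one, the factor $T^{o(1)}$, and the numbers of trials between the last two lines of the table remain to be studied.

## 5 Additional Files

### 5.1 Additional file 1 — Upper bounds

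#### 5.1.1 Decomposition of the error

The processes $S_0$ and $S_1$ have intensities $Y_0\nu$ and $Y_1g$, and $g-\nu=\theta+w$. Hence
$$D(\hat\theta_W-\theta)=\xi+\beta,\qquad\beta=\int_0^TWYw\,dt\ge0.\tag{5}$$
Here $\xi$ is the terminal value of a martingale with jumps bounded by one. Its predictable variation is
$$\int_0^TWY^2\Big(\frac g{Y_1}+\frac\nu{Y_0}\Big)dt\le VD,\qquad V=2\nu_{\max}+B.\tag{6}$$

#### 5.1.2 Lower bound on the denominator

We construct each neuron of each trial by thinning an independent unit Poisson measure on time $\times$ height [19]. A point is kept when it lies below the intensity. By (2), all mean intensities are at most $\nu_{\max}/(1-\gamma)$. The total number $|X_i(t)|$ of spikes of trial $i$ in $[t-A,t)$ therefore satisfies $\mathbb P(|X_i(t)|>R)\le C/R$.

Fix $R\ge1$ and put $\Lambda=\nu_{\max}+BR$. Cut $[2A,\infty)$ into cells $I$ of a common length at most $\delta/4$, with left endpoints $t_I$. We keep those with $t_I+\delta/2\le T$. They cover $[2A,T-A]$.

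For a cell $I$, the *low points* of a trial are the points of its $M$ Poisson measures in $[t_I-2A,t_I+\delta/2]\times[0,\Lambda]$. We say that the trial is

- of type 0 if it has no low point;
- of type 1 if its only low point belongs to neuron $\ell$, has height at most $\nu_{\min}$, and has time in $[t_I-(k-\frac12)\delta,\,t_I-(k-1)\delta)$;
- of type 2 if it has exactly two low points, one as in type 1, and one of neuron $m$ with time in $I$ and below the graph of $g$.

These types have probabilities
$$p_0=e^{-M\Lambda(2A+\delta/2)},\qquad p_1=p_0\nu_{\min}\delta/2,\qquad p_2(I)=p_1\int_Ig.$$

The trial is *calm* if $|X_i(t_I-2A)|\le R$. This event is independent of its type. In a calm trial, the intensities stay below $\Lambda$ from $t_I-2A$ until the next spike, and they are also below $\Lambda$ whenever $|X_i|\le1$. If it has one of the three types, its memory is thus empty at time $t_I-A$, its low points are kept, and no other spike occurs before the last of them. A calm trial of type $x\in\{0,1\}$ is in state $x$ throughout $[t_I,t_I+\delta/2]$. A calm trial of type 2 produces a witness in $I$.

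**Lemma 1.** *For each $\alpha>0$ there are $c,C$ such that the following bounds hold with probability at least $1-\alpha$ when $nT\ge C$.*

*(i) Under (2), if $n\ge2$ and $W=1$, then $D\ge cnT$.*

*(ii) Under (2) and (3), if $n\ge3$ and $W=W_b$ with $b\le\min(\delta/4,1/n)$, then $D\ge cn^2Tb$.*

*Proof.* We start with (ii), using cells of length $\delta/4$. Take three disjoint groups of $n'=\lfloor n/3\rfloor$ trials. For a cell $I$, let $n_0$ count the trials of type 0 in the first group, and $n_1$ those of type 1 in the second. Let $U$ be the length of the union of the intervals $(\sigma,\sigma+b]$, where $\sigma$ runs over the times of the second low points of the type 2 trials in the third group. Put $Z_I=n_0n_1U/n'$, and define $Z_I'$ in the same way from calm trials only. Since $\min(n_0,n_1)\ge n_0n_1/n'$, and the intervals $[t_I,t_I+\delta/2)$ overlap at most twice,
$$D\ge\frac12\sum_IZ_I'.$$

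Let $q(t)$ be the probability that a given trial of the third group covers $t$ by its interval. We have $\int q=bp_2(I)$ and $n'q\le\nu_{\max}+B$. Therefore
$$\mathbb EU=\int\big(1-(1-q)^{n'}\big)\,dt\ge\frac{n'b\,p_2(I)}{1+\nu_{\max}+B}.\tag{7}$$
By independence and (3), $\mu:=\sum_I\mathbb EZ_I\ge c_Rn^2Tb$.

The variables $n_0/n'$, $n_1/n'$ and $U/(n'b)$ are independent and lie in $[0,1]$. By the Efron–Stein inequality, each has variance at most $1/n'$. Hence $\operatorname{Var}Z_I\le Cn^3b^2$. The sequence $(Z_I)$ has a bounded range of dependence, so Chebyshev's inequality gives
$$\mathbb P\Big(\sum_IZ_I<\mu/2\Big)\le\frac{C_R}{nT}.$$

Removing the trials that are not calm lowers $\mathbb En_0$ and $\mathbb En_1$ by a proportion at most $C/R$. It lowers $\mathbb EU$ by at most $n'bp_2(I)\,C/R$. By (7), $\mathbb E(Z_I-Z_I')\le(C/R)\,\mathbb EZ_I$, where $C$ does not depend on $R$. Thus
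$$\mathbb P\Big(\sum_I(Z_I-Z_I')>\mu/4\Big)\le\frac CR.$$
We choose $R$ large, and then $nT$ large, to obtain (ii). For (i), the same argument applies with two groups of $\lfloor n/2\rfloor$ trials and with $U$ replaced by $\delta/4$. □

#### 5.1.3 Proof of Theorem 1

If $nT$ is bounded, the statements follow from the projection on $[-B,B]$. We may therefore use Lemma 1, with $\alpha/3$ in place of $\alpha$.

(a) By (6), $\mathbb E\xi^2\le VnT$. So $|\xi|/D\le C(nT)^{-1/2}$ with the required probability. The quantity $\theta+\beta/D$ is a weighted average of $\theta+w(t)=\max(\theta,-\nu(t))$. It equals $\theta$ if $\theta\ge-\nu_{\min}$, and is at most $-\nu_{\min}$ otherwise. This proves (a).

(b) Let $b\le\min(\delta/4,1/n)$. We have $Y\le n$ and $\mathbb EW_b(t)\le n\int_{(t-b)_+}^tg$. Hence $\mathbb E\xi^2\le V\,\mathbb ED\le Cn^2Tb$. The inequality $x_+y_-\le(x-y)^2/4$ gives
$$g(s)w(t)\le\tfrac14\big(\nu(s)-\nu(t)\big)^2.$$
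By (4),
$$\mathbb E\beta\le n^2\int_0^b\int_u^Tg(t-u)w(t)\,dt\,du\le L^2n^2Tb^{1+2r}.$$
Markov's inequality and Lemma 1 now show that, with probability at least $1-\alpha$,
$$D\ge cn^2Tb,\qquad|\xi|/D\le C(n^2Tb)^{-1/2},\qquad\beta/D\le Cb^{2r}.\tag{8}$$
The stated choice of $b$ proves (b).

(c) If $w(t)>0$, then $g\le Lb^r$ on $[t-b,t)$. The number of witnesses in this interval is then dominated by a Poisson variable of mean $Lnb^{1+r}$. So $\mathbb P(W(t)=1)\le e^{-cn}$, and $\mathbb E\beta\le BnTe^{-cn}$. Also $\mathbb E\xi^2\le VnT$.

Fix $R$ so that a trial is calm with probability at least $1/2$. Choose $b\le\delta/2$ with $256Lb^r\le p_1\kappa$, and use cells of length $b/2$. By (3), the cells on which $g$ has average at least $\kappa/4$ have total length at least $cT$. For such a cell, each trial is calm and of type 2 with probability at least $p_1\kappa b/16\ge16Lb^{1+r}$. By binomial tail bounds, with probability at least $1-3e^{-cn}$, we have $W=1$ and $Y\ge cn$ on the next interval of length $b/2$. A union bound gives
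$$\mathbb P(D\ge cnT)\ge1-CTe^{-cn}.$$
If $n\ge C\log T$ with $C$ large, this is at least $1-\alpha/3$, and $e^{-cn}\le(nT)^{-1/2}$. Markov's inequality in (5) proves (c). □

#### 5.1.4 Proof of Proposition 1

For $|s|\le1$, the exponential supermartingale of a counting process and (6) give $\mathbb E\exp(s\xi_j-s^2VD_j)\le1$. Take $s=\pm\sqrt{x_j/e_j}$. Outside an event of probability at most $\sum_j2e^{-x_j}\le\alpha$, we get $|\xi_j|/D_j\le\mathrm{pen}_j$ for all retained $j$. By (5), for all these $j$,
$$\theta\le\tilde\theta\le\theta+\beta_j/D_j+2\,\mathrm{pen}_j.$$

Put $b_*=\big(\log\log(n^2T)/(n^2T)\big)^{1/(4r+1)}$, and let $j$ be the first index with $b_j\le b_*$. If $j=0$, then $\sqrt{x_j/e_j}\le C(nT)^{-1/2}$. If $j>0$, then $b_j>b_*/2$ and $x_j\le C\log\log(n^2T)$, so $\sqrt{x_j/e_j}\le Cb_*^{2r}$. The result follows from (8), applied with $b_j$. If $x_j>e_j$, or if $nT$ is bounded, the claimed rate is bounded below and $\tilde\theta-\theta\le2B$ suffices. □

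### 5.2 Additional file 2 — Proof of Theorem 2

#### 5.2.1 Reduction to two Poisson processes

Set all the other weights to zero and all the other spontaneous rates to $\nu_{\min}$. We only use parameters such that
$$\nu+2\theta\le0.\tag{9}$$
Let $Z^0,Z^1$ be independent Poisson processes on $[0,T]$ with intensities $n\nu$ and $n(\nu+\theta)_+$. Simulate the neurons other than $m$, and assign each point of $Z^0$ and $Z^1$ to a uniformly chosen trial. Going forward in time, keep a point $t$ of $Z^x$ as a spike of neuron $m$ when its trial $i$ satisfies $X_{i,\ell,k}(t)=x$.

By (9), this produces $n$ independent trials of (1), and it uses neither $\nu$ nor $\theta$. It is therefore enough to prove the lower bounds when $(Z^0,Z^1)$ is observed. For both theorems, we fix $a$ with $-a\in\Theta$. Note that $\kappa<\nu_{\min}<a<\nu_{\max}-\kappa$.

#### 5.2.2 Random notches

Choose $\nu_0$ with $a+\kappa<\nu_0<\min(2a,\nu_{\max})$.

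If $T<n^{4r-1}$, then $\rho_{n,T}\le2(nT)^{-1/2}$. Take $\nu=\nu_0$ and the two weights $-a$ and $-a+\Delta$. The Kullback–Leibler divergence is at most $nT\Delta^2/\kappa$. Taking $\Delta=c(nT)^{-1/2}$ proves the theorem in this case.

Assume now that $T\ge n^{4r-1}$. Put
$$b=(n^2T)^{-1/(4r+1)}\le1/n,\qquad q=c_0b^{2r},$$
where $c_0$ is small. Let $\Xi$ be a Poisson process on $\mathbb R$ of rate $q/b$, and let $\psi(x)=(1-|2x-1|)_+$. Let $\mathbb Q$ be the law of the observations when $\theta=-a$ and
$$\nu(t)=\nu_0-(\nu_0-\nu_{\min})\max_{s\in\Xi}\psi\big((t-s)/b\big).$$
This random function is stationary and takes values in $[\nu_{\min},\nu_0]$. Its value at $t$ depends only on $\Xi\cap(t-b,t)$.

With probability at least $7/8$, $\Xi$ has at most $16qT/b$ points in $(-b,T)$. On this event, $\nu=\nu_0$ outside a set of measure $16qT$. Bounding the squared difference of two maxima by the sum of the squared differences, we also get
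$$\int_0^{T-u}\big(\nu(t+u)-\nu(t)\big)^2dt\le64\,\nu_{\max}^2\,qT\min(1,u/b)^2\le64\,\nu_{\max}^2\,c_0Tu^{2r}.$$
For small $c_0$, the parameters thus belong to $\mathcal N_r$ on this event.

Put $\bar\nu=\mathbb E\nu(t)$ and $\Delta=\mathbb E(a-\nu(t))_+$. We have $|\bar\nu-\nu_0|\le Cq$ and $\Delta\le Cq$. Moreover, $\nu(t)\le(a+\nu_{\min})/2$ whenever $\Xi$ meets a certain interval of length $cb$, so $\Delta\ge cq$. Finally,
$$\mathbb E(\nu(t)-a)_+=\bar\nu-a+\Delta.$$
Let $\mathbb P_0$ be the law of the observations with the constant spontaneous rate $\bar\nu$ and the weight $-a+\Delta$. For small $c_0$, these parameters satisfy (9), belong to $\mathcal N_r$, and have their weight in $\Theta$. The mean intensities of $Z^0$ and $Z^1$ are the same under $\mathbb P_0$ and $\mathbb Q$.

#### 5.2.3 Distance between the two laws

Write $g_0=\nu$, $g_1=(\nu-a)_+$ and $\bar g_x=\mathbb Eg_x(t)\ge\kappa$. Let $\mathcal F_t$ be generated by the observations before $t$. Under $\mathbb Q$, the intensity of $Z^x$ in this filtration is $n\,\mathbb E[g_x(t)\mid\mathcal F_t]$. The likelihood formula for counting processes [20] and the inequality $y\log y-y+1\le(y-1)^2$ give
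$$\mathrm{KL}(\mathbb Q,\mathbb P_0)\le\frac n\kappa\sum_{x=0,1}\int_0^T\operatorname{Var}\big(\mathbb E[g_x(t)\mid\mathcal F_t]\big)\,dt.\tag{10}$$

Fix $t$. The variance can only increase if we also condition on $\Xi^-=\Xi\cap(-\infty,t-b]$. Given $\Xi^-$, the observations before $t-b$ are independent of the pair formed by $\Xi'=\Xi\cap(t-b,t)$ and the observations in $(t-b,t)$. They can be ignored.

Fix $\Xi^-$. Let $\mathbb P_\emptyset$ be the law of the observations in $(t-b,t)$ when $\Xi'$ is empty, and let $\mathcal L$ be the likelihood ratio, with respect to $\mathbb P_\emptyset$, for a general $\Xi'$. Adding notches only lowers the intensities, so $\mathcal L$ is well defined. The second moment of a Poisson likelihood ratio gives
$$\mathbb E_\emptyset(\mathcal L-1)^2\le e^{2nb\nu_{\max}}-1\le Cnb.$$

Let $\mathbb E'$ denote the average over $\Xi'$. Since $\mathcal L=1$ when $\Xi'$ is empty, $\mathbb E'\mathcal L\ge e^{-q}$. Also $\mathbb E'g_x(t)=\bar g_x$. By Bayes' formula, the mean squared distance between the posterior mean of $g_x(t)$ and $\bar g_x$ equals
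$$\mathbb E_\emptyset\frac{\big(\mathbb E'[(g_x(t)-\bar g_x)(\mathcal L-1)]\big)^2}{\mathbb E'\mathcal L}.$$
The variable inside $\mathbb E'$ vanishes unless $\Xi'$ is nonempty, which has probability at most $q$. By Minkowski's inequality, the last display is at most $Cq^2nb$. So (10) gives
$$\mathrm{KL}(\mathbb Q,\mathbb P_0)\le Cn^2Tbq^2=Cc_0^2.$$

For small $c_0$, the total variation distance is at most $1/8$ by Pinsker's inequality. For any estimate, the probabilities of an error of at least $\Delta/2$ under $\mathbb P_0$ and under $\mathbb Q$ then add up to at least $7/8$. Parameters outside $\mathcal N_r$ account for at most $1/8$. The supremum in Theorem 2 is thus at least $3/8$, since $\Delta\ge cb^{2r}\ge c\rho_{n,T}/2$. □

### 5.3 Additional file 3 — Proof of Theorem 3

#### 5.3.1 One block of time

We use the reduction of Section 5.2.1. Choose $\kappa'$ with $\kappa<\kappa'<\min(a,\nu_{\max}-a)$. On a block $[0,H]$, put
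$$f_0(t)=\min\big\{\kappa',\ \tfrac L2t^r,\ \tfrac L2(H-t)^r\big\}.$$
Fix $H\ge1$ large and $q\in(0,1/2)$ small, so that
$$(1-q)H^{-1}\int_0^Hf_0>\kappa.\tag{11}$$
Let $[\cdot]_r$ be the Hölder seminorm, and define
$$\mathcal F=\big\{f:\ f(0)=f(H)=0,\ \ -\tfrac12(a-\nu_{\min})\le f\le f_0,\ \ [f]_r\le L/2\big\}.$$
For $f\in\mathcal F$, we compare the parameters
$$(\nu,\theta)=(a+f,\,-a)\qquad\text{and}\qquad(\nu,\theta)=(a-\Delta+f,\,-a+\Delta).$$
For small $\Delta>0$, both satisfy (2) and (9), and $g=f_+$ in both cases. A concatenation of elements of $\mathcal F$ has Hölder seminorm at most $L$.

Let $\mathbb P_*$ be the law of $(Z^0,Z^1)$ on the block for the parameters $(a+f_0,-a)$. In the Hilbert space $E=\mathbb L_2((a+f_0)\,dt)\oplus\mathbb L_2(f_0\,dt)$, set
$$u(f)=\Big(\frac{f-f_0}{a+f_0},\ \frac{f_+-f_0}{f_0}\Big),\qquad v=\Big(\frac{-1}{a+f_0},\ 0\Big).$$
The vectors $u(f)$, $f\in\mathcal F$, are bounded in $E$, and $u(f_0)=0$. For $u=(u^0,u^1)$, let $e(u)$ be the density with respect to $\mathbb P_*$ obtained by multiplying the two intensities by $1+u^0$ and $1+u^1$. The two parameters above give the densities $e(u(f))$ and $e(u(f)+\Delta v)$.

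The Poisson likelihood formula gives $\mathbb E_*[e(u)e(u')]=\exp(n\langle u,u'\rangle)$. Hence $e(u)\mapsto(n^{p/2}u^{\otimes p}/\sqrt{p!})_{p\ge0}$ preserves inner products. For any $G$ of norm one in $\mathbb L_2(\mathbb P_*)$, it follows that
$$\mathbb E_*[Ge(u)]=\sum_{p\ge0}\langle G_p,u^{\otimes p}\rangle,\qquad\|G_p\|\le n^{p/2}/\sqrt{p!},\tag{12}$$
where $G_p\in E^{\otimes p}$ is symmetric and the norm is the Hilbert tensor norm.

We call a series $F(u)=\sum_p\langle G_p,u^{\otimes p}\rangle$ *tame* if
$$\|G_p\|\le\tau^{p+C_0}/\sqrt{p!}\quad\text{for all }p,\qquad\tau=C_0(\log T)^{(1-\zeta)/2},$$
where $C_0$ does not depend on $T$. The series (12) is tame. The directional derivative $\partial_vF$ of a tame series is tame, with another constant. Below, the factors $T^{o(1)}$ are uniform over the tame series with a given constant. Since $\sum_py^p/\sqrt{p!}\le\sqrt2\,e^{y^2}$,
$$\sum_p(p+1)^2\|G_p\|R^p\le T^{o(1)}\qquad\text{when }1\le R\le C(\log T)^{\zeta/4}.\tag{13}$$

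#### 5.3.2 A multiscale inequality

**Lemma 2.** *Let $Q$ be a real polynomial of total degree at most $d$, with $d\ge2$.*

*(i) If $|Q|\le1$ on $[0,1]$, then $|Q'(0)|\le2d^2$.*

*(ii) If $|Q|\le1$ on $[d^{-2},1]$, then $|Q(0)|\le9$.*

*(iii) If $Q$ has $J$ variables and $|Q|\le1$ on $[0,1]^J$, its coefficients are bounded by $C^d$, where $C$ is absolute.*

*Proof.* Part (i) is Markov's inequality for polynomials [21]. We also use Bernstein's inequality [21]: a polynomial of degree $d$ bounded by one on $[-1,1]$ is bounded at $z\in\mathbb C$ by $|z+\sqrt{z^2-1}|^d$, with the branch of modulus at least one. An affine change of variable gives $|Q(0)|\le((d+1)/(d-1))^d\le9$ in (ii).

For (iii), write a point of the unit polydisc as $x+y+\mathrm iy'$, with $x=(\frac12,\dots,\frac12)$ and $y,y'$ real. The polynomial $(s,s')\mapsto Q(x+sy+s'y')$ is bounded by one on $[-\frac15,\frac15]^2$. Bernstein's inequality, used twice, bounds its value at $(1,\mathrm i)$ by $C^d$. Cauchy's estimates conclude. □

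**Lemma 3.** *Fix $0<\vartheta<1/(4r+1)$. Let $F$ be tame and $\eta\ge T^{-2}$. If $|F(u(f))|\le\eta$ for all $f\in\mathcal F$, then*
$$|\partial_vF(u(f))|\le T^{o(1)}\eta^\vartheta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* **Step 1: truncation and scales.** Let $d=\lceil C_1\log T/\log\log T\rceil$. For $p>d$ and bounded $R$, Stirling's formula gives $(p+1)\|G_p\|R^p\le\tau^{C_0}(\log T)^{-\zeta p/3}$ when $T$ is large. If $C_1$ is large, removing the terms of degree above $d$ changes $F(u(f))$ and $\partial_vF(u(f))$ by at most $T^{-2}$. We may thus assume that $F$ has degree at most $d$, and that $|F(u(f))|\le2\eta$ on $\mathcal F$.

Define $\epsilon>0$ by $\vartheta=1/(4r+2r\epsilon+1)$, and put $b_0=(\log T)^{-\zeta/2}$. If $\eta^{2\vartheta}\ge b_0$, the lemma follows from (13). Otherwise choose $b\in[\eta^{2\vartheta}/2,\eta^{2\vartheta}]$ such that $H/b$ is an integer. Then
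$$\eta\,b^{-2r-r\epsilon}\le C\sqrt b\le C\eta^\vartheta.\tag{14}$$
Put $b_j=\max(b_{j-1}^{1+\epsilon},b)$, and stop at the first $J$ with $b_J=b$. We have $J=O(\log\log T)$. Hence
$$(CJ)^{Cd}=T^{o(1)}\qquad\text{and}\qquad(Jd)^{CJ}=T^{o(1)}.\tag{15}$$

For $1\le i<H/b$, let $\psi_i(t)=(1-|t-ib|/b)_+$. Put $v_i=(-\psi_i/(a+f_0),0)$ and $F_i=\partial_{v_i}F$. We have $\|v-\sum_iv_i\|\le C\sqrt b$.

The $v_i$ with indices of a given parity are orthogonal, and $\|v_i\|^2\le Cb$. Write $G_p(v_i,\cdot)$ for the contraction of $G_p$ with $v_i$. Bessel's inequality gives $\sum_i\|G_p(v_i,\cdot)\|^2\le Cb\|G_p\|^2$. As there are fewer than $H/b$ indices, $\sum_i\|G_p(v_i,\cdot)\|\le C\|G_p\|$. By (13), for all vectors $u_i,u_i'$ of norm at most $C(\log T)^{\zeta/4}$ in the complexification of $E$,
$$\sum_i|F_i(u_i)|\le T^{o(1)},\qquad\sum_i|F_i(u_i)-F_i(u_i')|\le T^{o(1)}\max_i\|u_i-u_i'\|.\tag{16}$$

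**Step 2: random holes.** Fix $f\in\mathcal F$. For each level $j=1,\dots,J$, cut $\mathbb R$ into half-open cells of length $b_j$. Mark all cells of all levels independently with probability $\pi$. Let $O_j$ be the union of the marked cells of level $j$, and define
$$\chi_j(t)=\min\Big\{1,\Big(\frac{\operatorname{dist}(t,O_j)}{b_j}-1\Big)_+\Big\},\qquad\phi_j=\chi_j\prod_{j'<j}(1-\chi_{j'}),\qquad\mu_z=\sum_{j=1}^Jz_j\phi_j.$$
The value $\chi_j(t)$ depends on at most five marks. The function $\phi_j$ takes values in $[0,1]$ and is $J/b_j$-Lipschitz, so $[\phi_j]_r\le Jb_j^{-r}$. For $z$ in the box
$$\mathcal Z=\prod_{j=1}^J\big[0,\ c_1b_j^r/J^2\big],$$
we therefore have $0\le\mu_z\le c_1$ and $[\mu_z]_r\le c_1$.

Call $i$ *open* if $ib\in O_j$ for all $j$. This has probability $\pi^J$. If $i$ is open, $\mu_z$ vanishes on the support of $\psi_i$. For a small enough constant $c_1$, and all $z\in\mathcal Z$ and $s\in[0,1]$, the function
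$$\mu_zf-s\,c_1b^r\sum_{i\text{ open}}\psi_i$$
belongs to $\mathcal F$. Indeed, it vanishes at $0$ and $H$, its positive part is $\mu_zf_+\le f_0$, and its supremum norm and Hölder seminorm are at most $Cc_1$. Its image by $u$ is $u(\mu_zf)+sc_1b^r\sum_{i\text{ open}}v_i$. Lemma 2(i), applied in the variable $s$, gives for every marking
$$\Big|\sum_{i\text{ open}}F_i(u(\mu_zf))\Big|\le Cd^2\eta\,b^{-r}.\tag{17}$$

**Step 3: extrapolation to a single hole.** For a bounded function $\mu\ge0$, we have $u(\mu f)=u(0)+\Gamma\mu$, where
$$\Gamma\mu=\Big(\frac{\mu f}{a+f_0},\ \frac{\mu f_+}{f_0}\Big).$$
The map $\Gamma$ is linear, and $\|\Gamma\mu\|\le C\|\mu\|_{\mathbb L_2([0,H])}$ because $f_+\le f_0$. Define
$$Q(\pi,z)=\sum_i\mathbb E\big[F_i(u(0)+\Gamma\mu_z)\ \big|\ i\text{ open}\big].$$
The conditioning marks the $J$ cells containing $ib$ and leaves the other marks independent. This also makes sense for $\pi=0$.

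Each $F_i(u(0)+\Gamma\mu_z)$ is a finite sum of integrals of products $\mu_z(t_1)\cdots\mu_z(t_p)$, with $p\le d$, against nonrandom kernels. Such a product depends on at most $d'=5Jd$ marks. So $Q$ is a polynomial of degree at most $d'$ in $\pi$, and of total degree at most $d$ in $z$.

Taking expectations in (17) gives $\pi^J|Q(\pi,z)|\le Cd^2\eta b^{-r}$. We use this for $\pi\in[d'^{-2},1]$, and apply Lemma 2(ii) and (15):
$$|Q(0,z)|\le T^{o(1)}\eta\,b^{-r}\qquad\text{for }z\in\mathcal Z.\tag{18}$$
Let $\phi_{j,i}$ be the function $\phi_j$ when only the cells containing $ib$ are marked. Then
$$Q(0,z)=\sum_iF_i\Big(u(0)+\sum_jz_j\Gamma\phi_{j,i}\Big).$$

**Step 4: extrapolation in the amplitudes.** Consider the coefficient $Q_{\mathbf p}$ of $z_1^{p_1}\cdots z_J^{p_J}$ in $Q(0,z)$, and put $x=\prod_jb_{j-1}^{p_j}$. Since $b_j\ge b_{j-1}^{1+\epsilon}$, Lemma 2(iii), (15) and (18) give
$$|Q_{\mathbf p}|\le T^{o(1)}\eta\,b^{-r}\prod_jb_j^{-rp_j}\le T^{o(1)}\eta\,b^{-r}x^{-r(1+\epsilon)}.\tag{19}$$

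For $j\ge2$, the function $\phi_{j,i}$ is supported in an interval of length $5b_{j-1}$, so $\|\Gamma\phi_{j,i}\|\le C\sqrt{b_{j-1}}$. Also $\|\Gamma\phi_{1,i}\|\le C$. On the polydisc $|z_j|\le b_{j-1}^{-1/2}$, the arguments of the $F_i$ thus have norm at most $C(b_0^{-1/2}+J)\le C(\log T)^{\zeta/4}$. By (16) and Cauchy's estimates,
$$|Q_{\mathbf p}|\le T^{o(1)}\sqrt x.\tag{20}$$

We use (19) when $x\ge b$, and (20) when $x<b$. There are at most $(J+1)^d=T^{o(1)}$ coefficients. By (14),
$$|Q(0,(1,\dots,1))|\le T^{o(1)}\sqrt b.$$

**Step 5: filling the hole.** The sum $\sum_j\phi_{j,i}=1-\prod_j(1-\chi_j)$ takes values in $[0,1]$, and equals one outside an interval of length $5b$. At $z=(1,\dots,1)$, the argument of each $F_i$ is therefore within $C\sqrt b$ of $u(f)$. By (16),
$$\Big|\sum_iF_i(u(f))\Big|\le T^{o(1)}\sqrt b.$$
Since $\|v-\sum_iv_i\|\le C\sqrt b$, (13) gives the same bound for $|\partial_vF(u(f))|$. We conclude with (14). □

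#### 5.3.3 Construction of the two priors

Put $\Delta=2T^{-2r/(4r+1)-\varepsilon}$. Consider the following convex sets of densities in $\mathbb L_2(\mathbb P_*)$:
$$\mathcal C_0=(1-q)\,e(0)+q\operatorname{conv}\{e(u(f)):f\in\mathcal F\},$$
$$\mathcal C_1=(1-q)\,e(\Delta v)+q\operatorname{conv}\{e(u(f)+\Delta v):f\in\mathcal F\}.$$
We claim that their distance is $o(T^{-1/2})$.

Suppose that this distance is positive. By separation in a Hilbert space, there is $G$ of norm one such that $\mathbb E_*[G(e_1-e_0)]\ge\operatorname{dist}(\mathcal C_0,\mathcal C_1)$ for all $e_0\in\mathcal C_0$ and $e_1\in\mathcal C_1$. Let $F$ be the series (12) without its constant term, and put
$$\omega=\sup_{f\in\mathcal F}\big|F(u(f)+\Delta v)-F(u(f))\big|.$$
The separation inequality gives
$$\operatorname{dist}(\mathcal C_0,\mathcal C_1)\le\omega-q\Big(\sup_{f\in\mathcal F}F(u(f))-\inf_{f\in\mathcal F}F(u(f))\Big).$$
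Hence the distance is at most $\omega$. Since $F(u(f_0))=0$, we also get $|F(u(f))|\le\eta:=\omega/q$ on $\mathcal F$.

If $\eta<T^{-2}$, the claim holds. Otherwise we apply Lemma 3 successively to $F$, $\partial_vF$, and so on. For each fixed $s$, this gives $|\partial_v^sF(u(f))|\le T^{o(1)}\eta^{\vartheta^s}$ on $\mathcal F$. Fix an integer $S\ge1/(1-\vartheta)$. Taylor's formula, with the remainder bounded by (13), yields
$$\eta\le T^{o(1)}\Big(\sum_{s=1}^{S-1}\Delta^s\eta^{\vartheta^s}+\Delta^S\Big).$$
So either $\eta\le T^{o(1)}\Delta^S$, or $\eta\le T^{o(1)}\Delta^{s/(1-\vartheta^s)}$ for some $s<S$. As $1-\vartheta^s\le s(1-\vartheta)$, in all cases
$$\eta\le T^{o(1)}\Delta^{1/(1-\vartheta)}.$$
When $\vartheta$ tends to $1/(4r+1)$, the exponent $1/(1-\vartheta)$ tends to $(4r+1)/(4r)$. For $\vartheta$ close enough to this limit, the right-hand side is $o(T^{-1/2})$. This proves the claim.

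Choose $e_0\in\mathcal C_0$ and $e_1\in\mathcal C_1$ at distance $o(T^{-1/2})$. They correspond to two finitely supported priors on $\mathcal F$, each giving mass at least $1-q$ to $f_0$. Since $e(0)=1$, we have $e_0\ge1/2$. Therefore
$$\mathrm{KL}(e_1\mathbb P_*,e_0\mathbb P_*)\le2\,\mathbb E_*(e_1-e_0)^2=o(1/T).$$

Under each hypothesis, draw $f$ from the corresponding prior, independently on each of the $\lfloor T/H\rfloor$ blocks. Put $f=0$ on the remaining interval. The divergence between the two laws of the observations is at most $o(1)+Cn\Delta^2=o(1)$. By (11) and the law of large numbers, the parameters satisfy (3), and hence belong to $\mathcal H_r$, with probability tending to one under both priors.

The two weights lie in $\Theta$ for large $T$ and differ by $\Delta$. Any estimate thus makes an error of at least $\Delta/2$ with probability at least $1/2-o(1)$, for some parameter in $\mathcal H_r$ with $\theta\in\Theta$. □
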